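# Smooth Task Shifts Are Harder to Exploit Online: Minimax Regret for Transfer $Q$-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Offline transfer $Q$-learning rests on a simple principle: with enough source data, a rough target task can be learned as fast as the smooth shift that separates it from the source. Chai, Chen and Fan (2025) established this for non-stationary finite-horizon Markov decision processes and proposed to carry it online by explore-then-commit. We determine how far any online extension can go. For Hölder classes, we find the minimax regret up to logarithmic factors, for every source sample size and for shared, non-transferable and transferable transitions. Without a margin condition, the offline rate is attainable online, although not by explore-then-commit. Under a margin condition the principle fails: even when the source is known exactly, its roughness enters the regret exponent. For Lipschitz $Q^*$-functions of a scalar state with margin exponent one, transfer gives a polynomial gain offline and none online. Dimension-adjusted smoothness, which orders task shifts offline, can order them incorrectly online.

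## 1 Introduction

A clinic that imports a treatment policy from another population usually has to adapt it while treating its own patients. Its data are then no longer free, because every trial of an inferior action costs reward. This paper asks how much of the benefit of transfer survives once that cost is counted.

Chai, Chen and Fan (2025), henceforth CCF, studied the offline problem. Suppose that the optimal action-value function $Q^*$ has smoothness $\beta_1$ on $[0,1]^d$, that the two tasks share their transitions, and that their rewards differ by a function of smoothness $\beta>\beta_1$. With abundant source data and $n$ target trajectories, their Theorem 8 gives accuracy $n^{-1/(2+d/\beta)}$, up to logarithms. The roughness $\beta_1$ has disappeared. Their Remark 5 suggests explore-then-commit (ETC) for the online problem and leaves its full analysis open.

Under a margin condition with exponent $\alpha$, accuracy $\varepsilon$ costs $\varepsilon^{1+\alpha}$ per episode. In single-task nonparametric bandits, the minimax regret is $n\varepsilon^{1+\alpha}$ with $\varepsilon$ the offline accuracy (Perchet and Rigollet, 2013). One might expect the same for transfer. We show that, for $\alpha\beta_1<1$ and an exactly known source, the minimax regret is instead

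$$
n\varepsilon^{1+\alpha}\qquad\text{with}\qquad \varepsilon=n^{-1/\theta},\qquad \theta=2+\frac d\beta+\underbrace{\alpha\Big(1-\frac{\beta_1}{\beta}\Big)}_{\text{online penalty}} .
$$

The penalty vanishes if there is no margin or if the shift is no smoother than the task. Otherwise it is positive.

We make three contributions. First, we construct rough source tasks on which the smoothness of the shift cannot be exploited cheaply, which gives the lower bound. Second, we give a matching algorithm for all three transition scenarios of CCF. Third, we derive the exact loss of ETC, an example in which transfer is useless online, and an example in which the offline and online rankings of two shifts disagree.

### 1.1 Related Works and Distinctions

**Offline transfer.** Learning a simple offset from a source is well studied in regression (Du et al., 2017; Cai and Pu, 2024). Chen, Li and Jordan (2022) introduced re-targeting for linear $Q$-learning. CCF added re-weighting and treated hierarchical composition models. We use Hölder balls, which for smoothness at least one are their depth-one models.

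**Online transfer.** The closest work is Chen, Zhang, Chai and Yan (2026). They combine re-weighted targeting with optimism in reproducing kernel Hilbert spaces, and bound the regret by the complexity of the shift plus a source term. We show that a decomposition of this kind is minimax optimal for Hölder classes when $\alpha=0$, and that under a margin condition the shift alone no longer determines the target term. Cai, Cai and Li (2024) obtain minimax regret for nonparametric bandits under covariate shift, where the tasks share their reward functions. Zhang and Sinclair (2026) treat shifts of small magnitude in linear mixture models. Our shifts may be of constant size.

**Nonparametric bandits.** Single-task rates are due to Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) for $\beta_1\le1$. Hu, Kallus and Mao (2022) treat $\beta_1>1$ under a regularity condition on the optimal decision regions, which we do not impose. Exponents of the form $2+\alpha+\cdots$ also occur in classification with design densities not bounded below (Audibert and Tsybakov, 2007). Here all densities are bounded below, and the exponent comes from the cost of exploration.

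**Techniques.** Our stage routine adapts the layered elimination of Auer (2002) and Chu et al. (2011), whose tolerance of misspecification was used by Takemura et al. (2021). Linear bandits on local polynomial features appear in Liu, Wang and Singh (2021), and counts of near-optimal cells in Slivkins (2014). Covering sublevel sets through Taylor polynomials follows Yomdin and Comte (2004).

### 1.2 Organization

Section 2 sets up the problem, Section 3 gives the algorithm, and Section 4 states the results. Section 5 concludes. All proofs are in the supplementary material.

## 2 Online Transfer RL and Task Similarity

### 2.1 Online Transfer Reinforcement Learning

The target task $(0)$ and the source task $(1)$ are undiscounted MDPs with states in $[0,1]^d$, $J\ge2$ actions and horizon $T\ge2$. Rewards lie in $[0,1]$ and have means $r_t^{(k)}(s,a)$. The initial densities and the transition densities $p^{(k)}_t(s'|s,a)$ take values in $[\Upsilon_1,\Upsilon_2]$, where $0<\Upsilon_1<1<\Upsilon_2$.

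The learner receives $N$ independent source trajectories from a Markov policy whose action probabilities are at least $\underline c\in(0,1/J]$. We write $N=\infty$ when the source MDP is known.

Let $Q_t^*$ and $V_t^*$ be the optimal value functions of the target, and put $\Delta_t(s,a)=V_t^*(s)-Q_t^*(s,a)$. By telescoping the Bellman equation, a Markov policy $\pi$ has suboptimality

$$
\mathrm{Sub}(\pi)=\sum_{t=1}^T\mathbb E^\pi\Delta_t(S_t,A_t)\le\Upsilon_2\sum_{t=1}^T\int\Delta_t(s,\pi_t)\,ds, \tag{1}
$$

where $\Delta_t(s,\pi_t)$ averages over the action. The equality also holds for history-dependent policies.

In the *online problem*, the learner plays $n$ target episodes. Its regret is the expected sum of the suboptimalities of the policies used. In the *offline problem*, it receives $n_0$ target trajectories with uniformly random actions and outputs one policy.

### 2.2 Similarity and Margin Conditions

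Write $\|f\|_{C^b}$ for the Hölder norm. It bounds the derivatives up to order $\lceil b\rceil-1$ and the $(b-\lceil b\rceil+1)$-Hölder constants of the highest ones. Put $\delta_t=r_t^{(0)}-r_t^{(1)}$ and $\omega_t=p_t^{(0)}/p_t^{(1)}$. The bounds below are required for each stage and action.

**Assumption 1 (Similarity).** We have $\|Q_t^*\|_{C^{\beta_1}}\le L$ and $\|\delta_t\|_{C^{\beta_2}}\le L$, with $\beta_2\ge\beta_1>0$. One of the following scenarios holds, and it defines the *shift smoothness* $\beta\ge\beta_1$.

- **(I) Shared transitions:** $p_t^{(0)}=p_t^{(1)}$. Set $\beta=\beta_2$.
- **(II) Non-transferable transitions:** $\|p_t^{(0)}\|_{C^{\beta_3}}\le L$, with $\beta_3\ge\beta_1$. Set $\beta=\beta_2\wedge\beta_3$.
- **(III) Transferable transitions:** $\|p_t^{(k)}\|_{C^{\beta_3}}\le L$ for $k=0,1$, and $\|\omega_t\|_{C^{\beta_4}}\le L$, with $\beta_4\ge\beta_3\ge2\beta_1$. Set $\beta=\beta_2\wedge\beta_4$.

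The transitions and their ratio are unknown. Densities have $2d$ arguments, so $\beta_3\ge2\beta_1$ is the condition $\gamma_3\ge\gamma_1$ in Remarks 8 and 9 of CCF.

Let $g_t(s)$ be the difference between the two largest of the $J$ numbers $Q_t^*(s,a)$. Write $|E|$ for the Lebesgue measure of a set $E$.

**Assumption 2 (Margin).** For all $t$ and $u>0$, we have $|\{g_t\le u\}|\le Mu^\alpha$. The exponent $\alpha\ge0$ satisfies either $\alpha\beta_1<1$ or $\alpha(\beta_1\wedge1)=1$.

For every $\beta_1$, this range includes $\alpha=0$, where the condition is empty, and $\alpha=1$, which holds when the gap has a bounded density. For $\beta_1\le1$ it includes all $\alpha\le1/\beta_1$. Beyond that value the optimal action cannot vary with the state (Rigollet and Zeevi, 2010).

### 2.3 Challenges in Online Transfer

Take $d=1$ and two actions. Suppose that the advantage of action 2 is either $-\varepsilon-s$ or $\varepsilon-s$. The two cases differ by a constant, so an offline learner can use observations from all states to separate them.

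An online learner needs about $\varepsilon^{-2}$ trials of action 2, and in the first case each trial costs at least $\varepsilon$. If it does not make these trials, it loses about $n\varepsilon^2$ in the second case. Its regret is therefore at least of order $\min(1/\varepsilon,n\varepsilon^2)$, which can equal $n^{1/3}$.

The minimax rate depends on how many independent dilemmas of this kind fit into the state space. A $\beta$-smooth shift can vary by $\varepsilon$ independently on cubes of side $h=\varepsilon^{1/\beta}$. The margin condition allows near-ties on a set of volume $\varepsilon^\alpha$, which would fill $\varepsilon^\alpha h^{-d}$ cubes. A rough source can spread the same volume, in thin shells, over many more cubes. Appendices B and C show that the largest possible number has order

$$
h^{\kappa-d},\qquad\text{where}\quad\kappa=\min(\alpha\beta_1,1).
$$

## 3 Online Transfer $Q$-Learning with Local Polynomials

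For $b\ge\beta_1$, define

$$
\theta(b)=2+\alpha+\frac{d-\kappa}{b},\qquad e_b^{\rm on}(n)=n^{-1/\theta(b)},\qquad e_b^{\rm off}(m)=(m\vee1)^{-1/(2+d/b)} .
$$

Since $\kappa\le\alpha b$, we have $\theta(b)\ge2+d/b$. Put $\ell=\log n$ and $\varepsilon_j=2^{-j}$. The learner knows the scenario and the parameters of the class.

### 3.1 Transported Pseudo-Responses

Fix a stage $t$ and an estimate $\hat V$ of $V_{t+1}^*$ with values in $[0,T]$. On a fresh fold of source data, fit a pilot $\hat Q^p$ by piecewise polynomial regression and clip it to $[0,T]$. The regression response is $R+\hat V(S')$ in scenario (I), and $R$ in scenarios (II) and (III). In scenario (III), also estimate $p_t^{(1)}$ on a separate fold, by $\hat p$ clipped to $[\Upsilon_1,\Upsilon_2]$. Appendix D.1 specifies these fits.

A target observation $(S,A,R,S')$ is then transported to a query state $s$ by

$$
Y(s)=\hat Q^p(s,A)-\hat Q^p(S,A)+R+W(s)\,\hat V(S'). \tag{2}
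$$

Here $W(s)=1$ in scenarios (I) and (II), and $W(s)=\hat p(S'|s,A)/\hat p(S'|S,A)$ in scenario (III). Up to estimation error, the conditional mean of $Y(s)$ is a $\beta$-smooth function of $S$ that equals $Q_t^*(s,A)$ at $S=s$. The ratio $\omega_t$ is never estimated.

### 3.2 Learning One Stage

At level $j\ge1$, partition the state space into dyadic cubes of side $h_j$, the smallest power of two that is at least $\varepsilon_j^{1/\beta}$. Let $\varphi_j(s)$ list the monomials of degree at most $\lceil\beta\rceil-1$ in the rescaled coordinates of the cube containing $s$. Multiply it by a constant so that $\|\varphi_j\|_2\le1$.

Keep one list of observations for each level, cube and action. With sums taken over the list belonging to $(j,s,a)$, define

$$
\Sigma=I+\sum_i\varphi_j(S_i)\varphi_j(S_i)^\top,\qquad w_j(s,a)=\|\varphi_j(s)\|_{\Sigma^{-1}},
$$

$$
\hat Q_j(s,a)=\varphi_j(s)^\top\Sigma^{-1}\sum_i\varphi_j(S_i)Y_i(s).
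$$

**Algorithm 1 (stage $t$, epoch $k$, radius $\Gamma$).** Start with empty lists and play $n_k=\lceil\varepsilon_k^{-\theta(\beta)}\rceil$ episodes. On reaching state $s$ at stage $t$, make all actions active and set $\hat v=0$. For $j=1,\dots,k$:

1. If an active action $a$ has $w_j(s,a)>\varepsilon_j$, play it, store the observation in its level-$j$ list, and leave the loop.
2. Otherwise let $\hat v$ be the largest $\hat Q_j(s,a)$ among the active actions. Deactivate those with $\hat Q_j(s,a)<\hat v-2\Gamma\varepsilon_j$.

If the loop runs to its end, play an active action. Break all ties by the smallest index.

In episode $i$, this rule defines an action $a_i(s)$ and a value $\hat v_i(s)$, clipped to $[0,T]$, for every state $s$. The outputs are $\hat V_t=n_k^{-1}\sum_i\hat v_i$ and the rule $\hat\pi_t$ that plays $a_i(s)$ for a uniformly random $i$.

### 3.3 Backward Induction in Epochs

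**Algorithm 2.** Suppose first that $e^{\rm off}_{\beta_1}(N)\le e^{\rm on}_{\beta_1}(n)$. Let $k_*$ be the largest $k$ such that

$$
\varepsilon_k\ge C_1\max\{e_\beta^{\rm on}(n),\,e^{\rm off}_{\beta_1}(N)\},
$$

where the constant $C_1$ is large enough that $T\sum_{k\le k_*}n_k\le n$. Keep at most $n^{2+d/\beta_1}$ source trajectories, simulating them if $N=\infty$, and split them into $k_*T+1$ equal folds.

For $k=1,\dots,k_*$, and within each epoch for $t=T,\dots,1$:

1. Form the response (2) from this epoch's $\hat V_{t+1}$, with $\hat V_{T+1}=0$.
2. Run Algorithm 1 at stage $t$ with $\Gamma=C_2\ell^{2(T-t+1)+1/2}$, for a large constant $C_2$. The other stages use their latest output rules, which are initially arbitrary.

Use the final rules in all remaining episodes.

If instead $e^{\rm off}_{\beta_1}(N)>e^{\rm on}_{\beta_1}(n)$, ignore the source. Run the same procedure with $\beta_1$ in place of $\beta$, with $Y(s)=R+\hat V(S')$, and with threshold $C_1e^{\rm on}_{\beta_1}(n)$.

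## 4 Theoretical Results

All parameters other than the sample sizes are fixed, and the lower bounds require $L$ and $M$ to exceed a constant. We write $X\approx Y$ if $cY\le X\le Y(\log n)^C$ for all large $n$, uniformly in $N$. In offline statements, $n_0$ takes the place of $n$.

### 4.1 Minimax Rates Online and Offline

**Theorem 3.** *Under Assumptions 1 and 2, in each of the three scenarios and for every $0\le N\le\infty$, the minimax regret satisfies*

$$
\mathfrak R(n,N)\approx n\Big(\underbrace{e_\beta^{\rm on}(n)}_{\text{task shift}}+\underbrace{\min\{e_{\beta_1}^{\rm on}(n),\,e_{\beta_1}^{\rm off}(N)\}}_{\text{rough shared part}}\Big)^{1+\alpha}.
$$

*The upper bound is attained by Algorithm 2.*

The offline benchmark over the same class has the form one would expect from CCF's bound.

**Proposition 4.** *Under the same assumptions, the minimax expected suboptimality in the offline problem satisfies*

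$$
\mathfrak S(n_0,N)\approx\big(e_\beta^{\rm off}(n_0)+e_{\beta_1}^{\rm off}(n_0+N)\big)^{1+\alpha}.
$$

**Remark 1 (The penalty is specific to transfer).** Let $0<\alpha\beta_1<1$ and $\beta>\beta_1$. Without a source, $\mathfrak R(n,0)$ and $n\,\mathfrak S(n,0)$ agree up to logarithms. With a known source, $\mathfrak R(n,\infty)$ is polynomially larger than $n\,\mathfrak S(n,\infty)$. If also $\alpha\beta<1$, it is polynomially larger than the regret for a $\beta$-smooth target with no source. Thus a perfect source does not reduce a rough problem to a smooth one.

**Remark 2 (Transfer can be useless online).** Let $d=\beta_1=\alpha=1$. Then $\theta(b)=3$ for every $b$, so $\mathfrak R(n,N)\approx n^{1/3}$ for all $N$ and $\beta$. Offline, a known source improves the rate from $n_0^{-2/3}$ to $n_0^{-2\beta/(2\beta+1)}$.

**Remark 3 (When to discard the source).** CCF suggest discarding the source once the target sample is the larger one. When $\kappa=\alpha\beta_1$, Theorem 3 confirms that a source with $N\le n$ does not improve the exponent. When $\alpha=1<\beta_1<\beta$ and $d\ge2$, however, $N=n^\nu$ source trajectories improve it whenever

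$$
\nu>\frac{2\beta_1+d}{3\beta_1+d-1},
$$

and this threshold is below one. The hard instances in this case have an action that is optimal only on a thin boundary layer. The regularity condition of Hu, Kallus and Mao (2022) excludes such instances, which is why their single-task rate is faster than ours at $N=0$.

### 4.2 The Loss of Explore-Then-Commit

An ETC algorithm plays uniformly for a preset number of episodes and then uses a single policy, computed from the data in any way.

**Corollary 5.** *For every $N$, each ETC algorithm has worst-case regret at least*

$$
c\,n^{(2+d/\beta)/(3+\alpha+d/\beta)}.
$$

*For $N=\infty$, this bound is attained up to logarithms and is polynomially larger than $\mathfrak R(n,\infty)$.*

The table lists the exponents of $n$ for $d=\beta_1=1$ and $\beta=2$.

| $\alpha$ | Offline benchmark $n\,\mathfrak S(n,\infty)$ | Minimax regret, known source | Minimax regret, no source | Best ETC, known source |
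|---|---|---|---|---|
| $0$ | $3/5$ | $3/5$ | $2/3$ | $5/7$ |
| $1/3$ | $7/15$ | $1/2$ | $5/9$ | $15/23$ |
| $1$ | $1/5$ | $1/3$ | $1/3$ | $5/9$ |

### 4.3 Dimension-Adjusted Smoothness Does Not Order Shifts Online

CCF measure a shift by $\gamma_2$, its smoothness divided by the number of variables it uses.

**Corollary 6.** *Consider scenario (I) with $\alpha=1\le\beta_1$ and $N=\infty$. Suppose that $\delta_t$ is known to depend only on the last $d_0$ coordinates, where $1\le d_0<d$, so that $\gamma_2=\beta_2/d_0$. Then*

$$
\mathfrak S\approx n_0^{-2/(2+1/\gamma_2)},\qquad \mathfrak R\approx n^{1-2/(3+1/\gamma_2)}.
$$

For example, take $d=2$ and $\alpha=\beta_1=1$. A $4$-smooth shift in both variables has $\gamma_2=2$, offline rate $n_0^{-4/5}$ and regret $n^{5/13}$. A $3$-smooth shift in one variable has $\gamma_2=3$, offline rate $n_0^{-6/7}$ and regret $n^{2/5}$. The second shift is easier offline and harder online.

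## 5 Conclusion

Offline, a known source removes the rough part of the target task from the rate. Online, that part still determines where exploration is cheap, and under a margin condition it changes the minimax exponent.

Some questions are not settled here. The horizon is fixed, and the power of the logarithm grows with it. The upper bounds cover Hölder classes with known parameters, rather than general hierarchical compositions. Finally, Assumption 2 omits the range $\beta_1>1$, $1/\beta_1\le\alpha<1$.

---

# Supplementary Material

Appendix A collects notation and standard tools. Appendix B proves the lower bounds, Appendix C counts the cubes that contain near-ties, and Appendix D proves the upper bounds. Appendix E proves the corollaries.

## A Notations and Standard Tools

The constants $c,C$ depend only on the fixed parameters. "With high probability" (w.h.p.) means with probability at least $1-n^{-q}$, where $q$ can be made any constant by enlarging $C$. We use four standard facts.

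**(F1)** (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11.) Let $x_1,\dots,x_n$ be predictable vectors of fixed dimension and norm at most one, and put $\Sigma_i=I+\sum_{l\le i}x_lx_l^\top$. Then $\sum_i\|x_i\|^2_{\Sigma_{i-1}^{-1}}\le C\ell$. If the $\eta_i$ are bounded martingale differences, then w.h.p. $\|\sum_{l\le i}\eta_lx_l\|_{\Sigma_i^{-1}}\le C\sqrt\ell$ for all $i$.

**(F2)** For adapted $X_i\in[0,1]$, w.h.p. $\sum_i\mathbb E_{i-1}X_i\le2\sum_iX_i+C\ell$. Indeed, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\sum_i(\frac12\mathbb E_{i-1}X_i-X_i)$ is a supermartingale.

**(F3)** If a property holds w.h.p. for each fixed state, with uniform constants, then w.h.p. it holds outside a set of states of measure at most $n^{-q}$. This follows from Fubini's theorem and Markov's inequality.

**(F4)** (Wongkew, 1993.) For a nonzero polynomial of bounded degree, the $\rho$-neighborhood of its zeros in $[0,1]^d$ has volume at most $C\rho$ for $\rho\le\sqrt d$. Hence its zeros meet at most $C_0K^{d-1}$ of the $K^d$ closed grid cubes of side $1/K$. The constant $C_0$ depends only on $d$ and the degree.

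## B Lower Bounds

### B.1 The Hard Advantage Functions

**Lemma 7.** *Let $b\ge\beta_1$, let $\varepsilon>0$ be small enough, and put $h=\varepsilon^{1/b}$. There exist $m\asymp h^{\kappa-d}$ disjoint cubes $B_j$ of side $h$, functions $\psi_j$ with values in $[0,1]$ that vanish outside $B_j$, and a function $G_0$ with the following properties. For every $\sigma\in\{0,1\}^m$, writing $G_\sigma=G_0+2\varepsilon\sum_j\sigma_j\psi_j$:*

- *(a) $\|G_0\|_{C^{\beta_1}}\le C$ and $\|G_\sigma-G_0\|_{C^b}\le C$;*
- *(b) $G_0\le-\varepsilon$ everywhere;*
- *(c) $G_0+2\varepsilon\psi_j\ge c\varepsilon$ on a set $E_j\subset B_j$ of measure $\mu=c\varepsilon^\alpha/m$;*
- *(d) $|\{|G_\sigma|\le u\}|\le Cu^\alpha$ for all $u>0$.*

*Proof.* Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|y\|_2\le1/4$ and $0$ for $\|y\|_2\ge1/3$. Put $\psi_j(x)=\psi((x-z_j)/h)$, where $z_j$ is the center of $B_j$ unless stated otherwise. Since $\varepsilon=h^b$ and the supports are disjoint, the second bound in (a) holds.

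*Case 1: $\alpha=0$.* Take a grid of $\lfloor1/h\rfloor^d$ cubes and $G_0=-\varepsilon$.

*Case 2: $\alpha=1<\beta_1$.* Take $\lfloor1/h\rfloor^{d-1}$ cubes along the face $x_1=0$, and let $z_j$ be the center of the side of $B_j$ lying in that face. Put $G_0=-\varepsilon-x_1$, so that (a) and (b) hold.

Here $\varepsilon/h\to0$. Hence (c) holds on $\{\psi_j=1,\ x_1\le\varepsilon/2\}$, which has measure of order $\varepsilon h^{d-1}$. Also $\partial_1G_\sigma\le-1+C\varepsilon/h\le-1/2$, which gives (d).

*Case 3: $0<\alpha\beta_1\le1$.* Now $\kappa=\alpha\beta_1$ and $\varepsilon^\alpha\le h^\kappa$. Place $m=\lfloor h^{\kappa-1}\rfloor\lfloor1/h\rfloor^{d-1}$ cubes in the slab $0\le x_1\le h^\kappa$.

*Step 1: a function that crosses zero in every cube.* Fix a smooth radial $\zeta:\mathbb R^d\to[-3,3]$ that equals $-3$ near the origin, equals $3$ for $\|y\|_2\ge1/4$, and has radial derivative at least $2$ wherever $|\zeta|\le2$. Define

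$$
U(x)=\begin{cases}x_1+h^\kappa\zeta((x-z_j)/h),&x\in B_j,\\ x_1+3h^\kappa,&\text{elsewhere.}\end{cases}
$$

On $B_j$, view $\tilde U=U/h^\kappa$ as a function of $y=(x-z_j)/h$. The term $x_1/h^\kappa$ lies in $[0,1]$, and its $y$-gradient has norm at most one.

Along each ray from the origin, $\tilde U$ therefore runs from at most $-2$ to at least $3$. Whenever $|\tilde U|\le1$, its radial derivative lies in $[1,C]$ and the radius lies in $[c,1/4]$. Each ray thus crosses $[-1,1]$ exactly once, and polar coordinates give

$$
|\{x\in B_j:U(x)\in I\}|\asymp h^{d-\kappa}|I|\asymp|I|/m\qquad\text{for measurable }I\subset[-h^\kappa,h^\kappa]. \tag{3}
$$

Outside the cubes, $U=x_1+3h^\kappa$. It follows that

$$
|\{|U|\le v\}|\le Cv\qquad\text{for all }v>0. \tag{4}
$$

For $v\le h^\kappa$ this is (3) summed over $j$. For larger $v$, the set lies in $\{x_1\le v\}$.

*Step 2: thin shells around the crossings.* Put

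$$
\Phi(z)=\operatorname{sgn}(z)|z|^{1/\alpha},\qquad F(v)=\Phi\big(2-\sqrt{1+8v^2}\big),
$$

$$
H=\varepsilon F(U/\varepsilon^\alpha),\qquad G_0=H-2\varepsilon\sum_j\psi_j .
$$

We have $F\le1$ everywhere, $F\ge c$ on $[-1/2,1/2]$, and $F<-1$ outside $[-1,1]$. Outside the balls $\|x-z_j\|_2\le h/4$, we have $U\ge3h^\kappa>\varepsilon^\alpha$, so $H\le-\varepsilon$. Inside these balls, $\psi_j=1$ and $H\le\varepsilon$. This proves (b). It also shows that $|G_\sigma|\ge|H|$ for every $\sigma$.

On $B_j$ we have $G_0+2\varepsilon\psi_j=H$. So (c) follows from (3) with $I=[-\varepsilon^\alpha/2,\varepsilon^\alpha/2]$.

For (d), first let $u\le\varepsilon$. The zeros of $2-\sqrt{1+8v^2}$ are simple, so $\{|F|\le u/\varepsilon\}$ is a subset of $[-1,1]$ of length at most $C(u/\varepsilon)^\alpha$. Then (3) gives $|\{|H|\le u\}|\le Cu^\alpha$. For $u>\varepsilon$, the inequality $|H|\le u$ implies $|U|\le Cu^\alpha$, and (4) applies.

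*Step 3: smoothness.* Let $p=1/\alpha\ge\beta_1$ and $k=\lceil p\rceil-1$. The function $F$ is locally of Hölder class $C^p$. For $|v|\ge1$, it satisfies $|F^{(i)}(v)|\le C|v|^{p-i}$ for $i\le k+1$. Hence $F^{(k)}$ is globally $(p-k)$-Hölder, and $|F^{(i)}(v)|\le C(1+|v|)^{p-i}$ for $i\le k$.

By scaling, the functions $F_\rho(v)=\rho^pF(v/\rho)$, $0<\rho\le1$, are uniformly bounded in $C^p[-4,4]$. They are therefore uniformly bounded in $C^{\beta_1}[-4,4]$.

Now $H=F_{\varepsilon^\alpha}(U)$, and $H_0(x)=F_{\varepsilon^\alpha}(x_1+3h^\kappa)$ has bounded $C^{\beta_1}$ norm. The two functions agree outside the cubes. On $B_j$, with $\rho=\varepsilon^\alpha/h^\kappa\le1$ and $\kappa p=\beta_1$,

$$
H-H_0=h^{\beta_1}\big[F_\rho(\tilde U)-F_\rho(x_1/h^\kappa+3)\big].
$$

As a function of $y$, the bracket has bounded $C^{\beta_1}$ norm and vanishes for $\|y\|_2\ge1/4$. Thus $\|H-H_0\|_{C^{\beta_1}}\le C$, which proves (a). ∎

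### B.2 Embedding into Pairs of MDPs

All initial and transition densities are uniform unless stated otherwise, and the source policy is uniform. At stages $t\ge2$, action 1 pays $(1+s_1)/2$, where $s_1$ is the first coordinate of the state. The other actions pay zero.

At stage 1, rewards are Bernoulli. Their means are $1/2$ for action 1, $1/2+c_0G(s)$ for action 2, and zero for any other action. The constant $c_0>0$ is chosen so that $c_0|G_\sigma|\le1/4$. We use three families indexed by $\sigma$.

- *Reward shift*, with $b=\beta_2$. The source has $G=G_0$ and the target has $G=G_\sigma$.
- *Transition shift*, with $b=\beta_3$ in scenario (II) and $b=\beta_4$ in scenario (III). Both tasks have $G=G_0$, and
$$p_1^{(0)}(s'|s,2)=1+12c_0\,(G_\sigma-G_0)(s)\,(2s'_1-1).$$
- *No shift*, with $b=\beta_1$. Both tasks have $G=G_\sigma$.

Since $\int_0^1(2x-1)(1+x)/2\,dx=1/12$, each family has

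$$
Q_1^*(s,2)-Q_1^*(s,1)=c_0G_\sigma(s).
$$

Thus $g_1=c_0|G_\sigma|$, while $g_t\ge1/2$ for $t\ge2$. By Lemma 7(a) and (d), all assumptions hold for small $\varepsilon$.

Flipping $\sigma_j$ changes only the outcome of action 2 in $B_j$ at stage 1. Each such observation contributes at most $C\varepsilon^2$ to the Kullback–Leibler divergence. In the two shift families, the source does not depend on $\sigma$.

### B.3 Proof of the Lower Bounds in Theorem 3 and Proposition 4

Fix an algorithm, an index $j$, and the coordinates of $\sigma$ other than $\sigma_j$. Let $P_0$ and $P_1$ be the laws of all data and internal randomness when $\sigma_j=0$ and $\sigma_j=1$. By data processing, every event $\mathcal E$ satisfies

$$
\mathrm{KL}(P_0\|P_1)\ge P_0(\mathcal E)\log\frac1{P_1(\mathcal E)}-\log2. \tag{5}
$$

*Online.* Let $\tau$ count the episodes that start in $B_j$ and play action 2 at stage 1. Let $q_i$ be the probability of playing action 2 at stage 1 of episode $i$, given the past and given that the episode starts in $E_j$. Put $\bar q=n^{-1}\sum_iq_i$. This is the same function of the data under both laws, and $\mathbb E_0\tau\ge n\mu\,\mathbb E_0\bar q$.

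By Lemma 7(b) and (c), the stage-1 regret incurred in $B_j$ is at least

$$
c\varepsilon\,\mathbb E_0\tau\quad\text{under }P_0,\qquad c\varepsilon n\mu\,\mathbb E_1(1-\bar q)\quad\text{under }P_1.
$$

Use either the shift family with $b=\beta$ and $\varepsilon=e^{\rm on}_\beta(n)$, or the no-shift family with $\varepsilon=\min\{e^{\rm on}_{\beta_1}(n),e^{\rm off}_{\beta_1}(N)\}$. The latter is needed only for $N<\infty$. In both cases,

$$
n\mu\varepsilon^2\asymp n\varepsilon^{\theta(b)}\le1.
$$

The source contributes no divergence in the first case, and at most $CNh^d\varepsilon^2\le C$ in the second. The chain rule gives $\mathrm{KL}(P_0\|P_1)\le C\varepsilon^2\mathbb E_0\tau+C$.

If $\mathbb E_0\tau\ge n\mu/4$, the regret in $B_j$ under $P_0$ is at least $c\varepsilon n\mu$. Otherwise the divergence is bounded, and $P_0(\bar q\le1/2)\ge1/2$ by Markov's inequality. Then (5) gives $P_1(\bar q\le1/2)\ge c$, so the regret in $B_j$ under $P_1$ is at least $c\varepsilon n\mu$.

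Averaging over uniform $\sigma$ and summing over $j$ gives regret at least $cm\varepsilon n\mu\asymp n\varepsilon^{1+\alpha}$. The two choices of family give the two terms of Theorem 3.

*Offline.* Let $\bar q$ be the probability that the output policy plays action 2 at stage 1, given a start in $E_j$. Take $\varepsilon=c\,e^{\rm off}_\beta(n_0)$ in the shift family, or $\varepsilon=c\,e^{\rm off}_{\beta_1}(n_0+N)$ in the no-shift family. The divergence is at most $Cn_0h^d\varepsilon^2$ or $C(n_0+N)h^d\varepsilon^2$, respectively, and is therefore bounded.

By (5), either $P_0(\bar q>1/2)\ge1/2$ or $P_1(\bar q\le1/2)\ge c$. Each cube thus contributes at least $c\varepsilon\mu$ on average, for a total of $c\varepsilon^{1+\alpha}$. ∎

## C Counting Cubes That Contain Near-Ties

**Lemma 8.** *Fix a stage $t$ and $\lambda\ge1$. Let $\mathcal N(h)$ be the number of closed dyadic cubes of side $h\le1$ that meet $\{g_t\le\lambda h^{\beta_1}\}$. Then $\mathcal N(h)\le C\lambda^\alpha h^{\kappa-d}$.*

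*Proof.* The function $g_t$ is $(\beta_1\wedge1)$-Hölder, so every counted cube lies in $\{g_t\le C\lambda h^{\beta_1\wedge1}\}$. The margin condition then proves the claim when $\beta_1\le1$ or $\alpha=1$. It remains to treat $\kappa=\alpha\beta_1<1$.

Take $C_0$ from (F4) for degree $\lceil\beta_1\rceil-1$. Choose a power of two $K\ge2$ with $J^2C_0K^{\kappa-1}\le1/2$. There is an $\eta>0$ with the following property: for each polynomial $P$ of at most that degree with $\sup_{[0,1]^d}|P|=1$, the set $\{|P|\le\eta\}$ meets at most $C_0K^{d-1}$ grid cubes of side $1/K$. Otherwise a limit of counterexamples, with $\eta\to0$, would contradict (F4).

Let $Kh\le1$. Every cube counted by $\mathcal N(h)$ lies in a parent of side $Kh$ counted by $\mathcal N(Kh)$. Fix such a parent. Call a pair of distinct actions $a,a'$ *flat* if

$$
f=Q_t^*(\cdot,a)-Q_t^*(\cdot,a')
$$

satisfies $|f|\le D\lambda h^{\beta_1}$ throughout the parent, where $D$ is a large constant. Call a subcube of side $h$ *exceptional* if some non-flat pair has $|f|\le\lambda h^{\beta_1}$ at one of its points.

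On the parent, $f$ is within $C(Kh)^{\beta_1}$ of a Taylor polynomial $P$. For $D$ large enough and a non-flat pair, $|f|\le\lambda h^{\beta_1}$ therefore implies $|P|\le\eta\sup|P|$, the supremum being over the parent. So the parent has at most $J^2C_0K^{d-1}$ exceptional subcubes.

Now consider a counted subcube that is not exceptional. It contains a point $s_0$ whose best two actions $a,a'$ differ by at most $\lambda h^{\beta_1}$, so this pair is flat. Let $s$ be any point of the subcube.

- If $a$ is optimal at $s$, then $g_t(s)\le Q_t^*(s,a)-Q_t^*(s,a')\le D\lambda h^{\beta_1}$.
- If another action $a''$ is optimal at $s$, then $Q_t^*(\cdot,a'')-Q_t^*(\cdot,a)$ vanishes on the segment from $s_0$ to $s$. This pair is then flat, and again $g_t(s)\le D\lambda h^{\beta_1}$.

The whole subcube thus lies in $\{g_t\le D\lambda h^{\beta_1}\}$. Applying the margin condition to all such subcubes together gives

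$$
\mathcal N(h)\le J^2C_0K^{d-1}\mathcal N(Kh)+M(D\lambda)^\alpha h^{\kappa-d}.
$$

Hence $u(h)=h^{d-\kappa}\mathcal N(h)$ satisfies $u(h)\le u(Kh)/2+C\lambda^\alpha$. Since $u(h)\le K^d$ when $Kh>1$, the claim follows by iteration. ∎

## D Upper Bounds

### D.1 Source Fits and Pseudo-Responses

**Lemma 9.** *Let $(S_i,A_i,Y_i)$, $i\le m\le n^C$, be i.i.d., with the density of $(S,A)$ bounded above and below. For some $\sigma\ge1$, assume $|Y|\le C\sigma^2$ and $\mathbb E[Y^2|S,A]\le C\sigma^2$. Suppose that $\mathbb E[Y|S=x,A=a]$ is uniformly within $\xi$ of $f(x,a)$, where $\|f(\cdot,a)\|_{C^b}\le C$.*

*Let $\hat f$ be the least-squares polynomial of degree $\lceil b\rceil-1$, fitted separately for each action and each grid cube of side $h$. If $mh^d\ge C'\sigma^2\ell$ for a large constant $C'$, then w.h.p.*

$$
\|\hat f-f\|_\infty\le C\big(h^b+\xi+\sigma\sqrt{\ell/(mh^d)}\big).
$$

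*Proof.* By Bernstein's inequality and a union bound, three statements hold w.h.p. for every cube and action. The number of observations is at most $Cmh^d$. The Gram matrix of the rescaled monomials is at least $cmh^dI$. Each noise sum weighted by a monomial is at most $C\sigma\sqrt{mh^d\ell}$ in absolute value.

The fit reproduces polynomials, and by the first two statements its weights have bounded absolute sum. Taylor's theorem therefore bounds the bias by $C(h^b+\xi)$. The last two statements bound the noise. ∎

**Lemma 10.** *Suppose that $n^c\le N\le n^C$, that each source fold has at least $N/(C\ell)$ trajectories, and that the pilot's fold is independent of $\hat V$. The response (2) is bounded, and w.h.p. it has the following property with $\xi=C\big(\|\hat V-V_{t+1}^*\|_1+\ell\,e^{\rm off}_{\beta_1}(N)\big)$.*

> **(P)** *For each $(s,a)$ there is a function $f_{s,a}$ with $\|f_{s,a}\|_{C^\beta}\le C$ and $f_{s,a}(s)=Q_t^*(s,a)$, such that in the target task*
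> $$\sup_x\big|\mathbb E[Y(s)\mid S=x,A=a]-f_{s,a}(x)\big|\le\xi .$$

*The source-free response $R+\hat V(S')$ satisfies (P) with $\beta_1$ in place of $\beta$ and with $\xi=\Upsilon_2\|\hat V-V^*_{t+1}\|_1$.*

*Proof.* Boundedness follows from clipping. Since densities and weights are bounded, replacing $\hat V$ by $V_{t+1}^*$ changes each conditional mean by at most $C\|\hat V-V_{t+1}^*\|_1$. This proves the last claim, with $f_{s,a}=Q_t^*(\cdot,a)$.

In scenario (I), the pilot estimates $Q_t^*-\delta_t$. In scenarios (II) and (III), it estimates

$$
r_t^{(1)}=Q_t^*-\delta_t-\int p_t^{(0)}(y|\cdot,\cdot)V_{t+1}^*(y)\,dy .
$$

These functions have bounded $C^{\beta_1}$ norm. Lemma 9, with $h\asymp(\ell/m)^{1/(2\beta_1+d)}$ for fold size $m$, bounds the uniform error of the pilot by a constant times $\|\hat V-V_{t+1}^*\|_1+\ell\,e^{\rm off}_{\beta_1}(N)$.

In scenario (III), let $K_h(y,y')$ be the kernel of the $L^2$ projection onto piecewise polynomials of degree $\lceil\beta_3\rceil-1$ on a grid of side $h$. Define $\hat p(y|\cdot,\cdot)$ by regressing $K_h(y,S')$ on $(S,A)$. Lemma 9 applies with $\sigma^2=h^{-d}$ and approximation error $Ch^{\beta_3}$.

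This bound holds for all $y$ at once, because within each cube the responses are linear combinations, with bounded coefficients, of a fixed number of such responses. Taking $h\asymp(\ell/m)^{1/(2\beta_3+2d)}$ and using $\beta_3\ge2\beta_1$ gives

$$
\|\hat p-p_t^{(1)}\|_\infty\le C(\ell/m)^{\beta_3/(2\beta_3+2d)}\le C\ell\,e^{\rm off}_{\beta_1}(N).
$$

Replacing all estimates in (2) by their estimands thus changes the conditional mean by at most $\xi$. The resulting mean is

$$
f_{s,a}(x)=\begin{cases}
Q_t^*(s,a)-\delta_t(s,a)+\delta_t(x,a),&\text{(I)},\\[2pt]
r_t^{(1)}(s,a)+\delta_t(x,a)+\int p_t^{(0)}(y|x,a)\,V_{t+1}^*(y)\,dy,&\text{(II)},\\[2pt]
r_t^{(1)}(s,a)+\delta_t(x,a)+\int\omega_t(y|x,a)\,p_t^{(1)}(y|s,a)\,V_{t+1}^*(y)\,dy,&\text{(III)}.
\end{cases}
$$

Each expression has bounded $C^\beta$ norm in $x$ and equals $Q_t^*(s,a)$ at $x=s$. ∎

### D.2 Analysis of One Stage

**Lemma 11.** *Suppose that a bounded response, fixed before Algorithm 1 starts, satisfies (P) with $\xi\le\Lambda\varepsilon_k$, where $\Lambda\ge1$. Let $n_k\le n$ and $\Gamma=C_2\Lambda\sqrt\ell$, with $C_2$ large enough. Then w.h.p.*

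$$
\|\hat V_t-V_t^*\|_1\le C\ell\,\Gamma\varepsilon_k,
$$

$$
\int\Delta_t(s,\hat\pi_t)\,ds=\frac1{n_k}\sum_i\int\Delta_t(s,a_i(s))\,ds\le C\ell\,(\Gamma\varepsilon_k)^{1+\alpha}.
$$

*Proof. Step 1: confidence bounds.* An observation enters a level-$j$ list only if its width exceeds $\varepsilon_j$. By (F1), each such list has at most $C\ell\varepsilon_j^{-2}$ entries.

Fix $s$, $a$ and $j$. On the cube containing $s$, write the Taylor polynomial of $f_{s,a}$ at $s$ as $\varphi_j^\top\vartheta$. Then $\|\vartheta\|_2\le C$ and $\varphi_j(s)^\top\vartheta=Q_t^*(s,a)$. The entries of the list satisfy

$$
Y_i(s)=\varphi_j(S_i)^\top\vartheta+b_i+\eta_i,\qquad|b_i|\le Ch_j^\beta+\xi\le C\Lambda\varepsilon_j .
$$

The $\eta_i$ are bounded martingale differences, since the decision to store an observation is made before its outcome is seen. By (F1) and the inequality $\|\sum_ib_i\varphi_j(S_i)\|_{\Sigma^{-1}}\le(\sum_ib_i^2)^{1/2}$, w.h.p. and at all times,

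$$
|\hat Q_j(s,a)-Q_t^*(s,a)|\le w_j(s,a)\Big(\|\vartheta\|_2+C\sqrt\ell+C\Lambda\varepsilon_j\sqrt{\ell\varepsilon_j^{-2}}\Big)\le\Gamma w_j(s,a).
$$

Call $s$ *good* if this holds for all actions, levels and times. By a union bound and (F3), w.h.p. the other states have measure at most $1/n$. They contribute at most $T/n\le T\varepsilon_k^{1+\alpha}$ to each quantity in the lemma.

*Step 2: elimination.* At a good state, an optimal action is never deactivated. After level $j$ is completed, every active action has $\Delta_t\le4\Gamma\varepsilon_j$, and $|\hat v-V_t^*|\le\Gamma\varepsilon_j$. These bounds also hold initially, with $j=0$, because $\Gamma\ge T$.

Let $j_i(s)$ be the level at which episode $i$ would leave the loop at state $s$, with $j_i(s)=k+1$ if the loop runs to its end. Put

$$
X_i(s)=\varepsilon_{j_i(s)},\qquad Z_i(s)=X_i(s)\,\mathbf 1\{g_t(s)\le8\Gamma X_i(s)\}.
$$

A suboptimal action loses at least $g_t(s)$. At good states we therefore have

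$$
|\hat v_i(s)-V_t^*(s)|\le2\Gamma X_i(s),\qquad\Delta_t(s,a_i(s))\le8\Gamma Z_i(s). \tag{6}
$$

*Step 3: counting.* Every episode with $j_i(S_i)=j\le k$ adds an entry to a level-$j$ list. There are $Jh_j^{-d}$ such lists. Since $\theta(\beta)\ge2+d/\beta$,

$$
\sum_iX_i(S_i)\le n_k\varepsilon_k+C\ell\sum_{j\le k}h_j^{-d}\varepsilon_j^{-1}\le C\ell\,n_k\varepsilon_k. \tag{7}
$$

If also $Z_i(S_i)>0$, the cube meets $\{g_t\le8\Gamma h_j^{\beta_1}\}$, because $\varepsilon_j\le h_j^\beta\le h_j^{\beta_1}$. Lemma 8 gives

$$
\begin{aligned}
\sum_iZ_i(S_i)\mathbf 1\{j_i(S_i)\le k\}&\le C\ell\,\Gamma^\alpha\sum_{j\le k}h_j^{\kappa-d}\varepsilon_j^{-1}\\
&\le C\ell\,\Gamma^\alpha\varepsilon_k^{-1-(d-\kappa)/\beta}\le C\ell\,\Gamma^\alpha n_k\varepsilon_k^{1+\alpha}.
\end{aligned} \tag{8}
$$

The functions $j_i$, $X_i$ and $Z_i$ are determined by earlier episodes. Given those episodes, $S_i$ has density at least $\Upsilon_1$. Moreover $n_k\varepsilon_k^{1+\alpha}\ge1$. By (F2), the final bounds in (7) and (8) therefore hold w.h.p., with larger constants, when evaluation at $S_i$ is replaced by integration over $s$.

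Finally, the margin condition gives $\int Z_i\mathbf 1\{j_i=k+1\}\,ds\le C\Gamma^\alpha\varepsilon_k^{1+\alpha}$. Integrating (6) and averaging over $i$ completes the proof. ∎

### D.3 Proof of the Upper Bound in Theorem 3

Consider an epoch $k\le k_*$. If the source is used, then $e^{\rm off}_{\beta_1}(N)\le C\varepsilon_k$, and this remains true after the sample is truncated. Put $\Lambda_t=\ell^{2(T-t+1)}$.

We show by backward induction that w.h.p. the response at stage $t$ satisfies (P) with $\xi\le\Lambda_t\varepsilon_k$. At $t=T$, Lemma 10 gives $\xi\le C\ell\varepsilon_k$, which suffices for large $n$. If the claim holds at stage $t+1$, Lemma 11 gives

$$
\|\hat V_{t+1}-V_{t+1}^*\|_1\le C\ell^{3/2}\Lambda_{t+1}\varepsilon_k .
$$

Lemma 10, applied with a fresh fold, then gives the claim at stage $t$. There are only $k_*T\le C\ell$ calls, so these events hold simultaneously w.h.p.

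During epoch $k$, the stages that are not being learned use rules from epoch $k$ or $k-1$. By (1) and Lemma 11, the suboptimalities in that epoch sum to at most $\ell^Cn_k\varepsilon_k^{1+\alpha}$. This also holds for $k=1$, since that epoch has constant length.

These bounds grow geometrically in $k$, because $\theta(b)>1+\alpha$. Each episode after the last epoch costs at most $\ell^C\varepsilon_{k_*}^{1+\alpha}$. The failure event contributes at most $Tn\cdot n^{-2}$ in expectation. The regret is therefore at most $\ell^Cn\varepsilon_{k_*}^{1+\alpha}$.

Since $e^{\rm on}_\beta(n)\le e^{\rm on}_{\beta_1}(n)$, both branches of Algorithm 2 have

$$
\varepsilon_{k_*}\asymp e_\beta^{\rm on}(n)+\min\{e^{\rm on}_{\beta_1}(n),e^{\rm off}_{\beta_1}(N)\}.\qquad∎
$$

### D.4 Proof of the Upper Bound in Proposition 4

Set $n=n_0$ in the conventions of Appendix A, and let $\varepsilon=e^{\rm off}_\beta(n_0)+e^{\rm off}_{\beta_1}(n_0+N)$. If $N\le n_0$, use the source-free response and put $b=\beta_1$. Otherwise use (2), truncate the source sample as in Algorithm 2, and put $b=\beta$. Split each sample into $T+1$ folds and proceed backward in $t$.

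At stage $t$, regress $Y(s)$ on $(S,A)$ in a fresh target fold, with $h\asymp(\ell/n_0)^{1/(2b+d)}$. Let $\hat Q_t(s,a)$ be the fitted value at $(s,a)$, and let $\hat V_t$ be $\max_a\hat Q_t$ clipped to $[0,T]$.

Lemmas 9 and 10, (F3) and backward induction show that w.h.p. $\max_a|\hat Q_t-Q_t^*|\le C\ell\varepsilon$ outside a set of measure $n_0^{-q}$. Off that set, the greedy action loses at most $2C\ell\varepsilon\,\mathbf 1\{g_t\le2C\ell\varepsilon\}$. For $q\ge1+\alpha$, the margin condition and (1) give expected suboptimality at most $C(\ell\varepsilon)^{1+\alpha}$. ∎

## E Proofs of the Corollaries

*Proof of Corollary 5.* In the families of Appendix B.2, each uniformly played episode loses a constant at stage 2. By the offline lower bound for the shift family, exploring for $n_0$ episodes gives worst-case regret at least

$$
c\big[n_0+(n-n_0)\,e_\beta^{\rm off}(n_0)^{1+\alpha}\big].
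$$

Minimizing over $n_0\le n$ gives the stated order, and Proposition 4 attains it when $N=\infty$.

Both the ETC exponent and that of $\mathfrak R(n,\infty)$ have the form $x/(1+\alpha+x)$, which increases in $x$. The first has $x=2+d/\beta$. The second has the smaller value $x=1+(d-\kappa)/\beta$. ∎

*Proof of Corollary 6.* Replace cubes by cylinders over cubes in the last $d_0$ coordinates.

For the lower bounds, take $G_0=-\varepsilon-x_1$ and $m\asymp h^{-d_0}$ bumps that depend only on those coordinates, with $h=\varepsilon^{1/\beta_2}$. Then $\partial_1G_\sigma=-1$, and (a)–(d) of Lemma 7 hold with $\mu\asymp\varepsilon h^{d_0}$. Appendix B.3 applies to the reward-shift family, with $n\varepsilon^3h^{d_0}\asymp1$ online and $n_0\varepsilon^2h^{d_0}\asymp1$ offline.

For the upper bounds, $f_{s,a}$ depends only on the last $d_0$ coordinates, so the target regressions can use cylinders. Offline, this replaces $d$ by $d_0$ in the target fit of Appendix D.4. Online, there are $h_j^{-d_0}$ cylinders at level $j$. Using this count in both (7) and (8) proves Lemma 11 with $n_k=\lceil\varepsilon_k^{-3-d_0/\beta_2}\rceil$. Appendix D.3 then applies with $3+d_0/\beta_2$ in place of $\theta(\beta)$. ∎
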